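# The Conditioning of Composite Multiclass Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much better conditioned a composite loss can be than the canonical composite loss with the same Bayes risk. If a link that treats the $n$ classes symmetrically achieves condition number $\kappa$, then the canonical link achieves $O(\kappa^{2n-1})$. We construct losses showing that this exponent is exact for every $n$. Without symmetry, the worst case is exactly $\kappa^3$ for two classes and is unbounded for three or more, even when $\kappa$ is arbitrarily close to 1.

## 1. Introduction

A *proper composite loss* has two ingredients. The proper loss fixes the Bayes risk, and the link fixes the coordinates in which one optimises. Reid, Williamson & Sun (2012) characterised the strong convexity of such losses. They showed that under the *canonical link* the condition number is governed by the Hessian of the Bayes risk, and they proposed varying the link, with the Bayes risk held fixed, to improve convergence. In this paper we find the limit of what this can achieve for the condition number.

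### 1.1. Previous Work

Canonical links and the associated matching losses are studied by Kivinen & Warmuth (2001), Buja et al. (2005) and Reid & Williamson (2010). Williamson et al. (2016) develop the multiclass theory, and Lam et al. (2023) learn canonical links from data. The closest attempt to optimise over links that we know of is by Kamalaruban et al. (2015), whose objective is exp-concavity. Frongillo & Waggoner (2021) show that smoothness and strong convexity constrain surrogate regret bounds. We have found no earlier comparison between the condition number of the canonical link and that of all other links.

The range of a link is the Pareto set of the partial losses. Hamada et al. (2020) show that the Pareto set of a strongly convex problem is a simplex, up to diffeomorphism, under a rank condition on the gradients. Our Proposition 3 goes in the opposite direction. The construction in §5.2 borrows two familiar devices. One is Huber's smoothing of a kink. The other is to spread a deformation over many logarithmic scales so that a curvature inequality survives, as in Gromov & Lawson (1980).

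### 1.2. Key Contribution and Significance

Suppose some link gives a proper loss the condition number $\kappa>1$. The table shows how large the condition number of the canonical link can be, even after the best linear preconditioning.

| | $n=2$ | $n\ge3$ |
|---|---|---|
| All links | $\kappa^3$ | finite, but unbounded |
| Symmetric links | $\Theta(\kappa^3)$ | $\Theta(\kappa^{2n-1})$ |

The implied constants depend only on $n$. The second row is the main result (Theorems 5 and 8). Read as a lower bound, it says that a symmetric link can at best reduce the canonical condition number to the order of its $(2n-1)$th root. The matching example has a symmetric proper loss as well as a symmetric link. Thus, even under full symmetry, the canonical link is not optimal up to any power independent of the number of classes.

## 2. Formal Setup

Let $\Delta^n$ be the probability simplex in $\mathbb R^n$, with vertices $e_i$. Let $T=\{u\in\mathbb R^n:\sum_iu_i=0\}$, and let $\Pi$ be the orthogonal projection onto $T$. Norms are Euclidean, and $H[u]$ is the value of a quadratic form $H$ at $u$. Unless stated otherwise, $c$, $C$ and the constants implied by $O(\cdot)$ and $\asymp$ are positive and depend only on $n$.

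### 2.1. Losses

A loss $\lambda:\Delta^n\to\mathbb R^n$ is *proper* if $p\cdot\lambda(p)\le p\cdot\lambda(q)$ for all $p,q$. Its *Bayes risk* is the concave function $\underline L(p)=p\cdot\lambda(p)$. A *link* is a homeomorphism $\psi$ from $\Delta^n$ onto a set $V\subset T$. Following Reid et al. (2012, §3), we require $V$ to be convex. The *composite loss* is $\ell=\lambda\circ\psi^{-1}$. All losses we construct are bounded, so adding a constant makes them nonnegative.

The link is *symmetric* if $\psi(\pi p)=\pi\psi(p)$ for every permutation $\pi$ of the coordinates, and likewise for $\lambda$. This is the symmetry of margin losses (Zou et al., 2008).

We use one topological fact:

> **(T)** A continuous injection between compact convex sets of equal dimension is onto if it maps boundary into boundary.

Indeed, the image of the interior is open by invariance of domain, and it is closed in the interior of the target.

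### 2.2. Condition Numbers

We say $\ell$ has *condition number at most $\kappa$* if each $\ell_i$ has a Lipschitz gradient on $V$ and
$$mI\preceq\mathsf H\ell_i\preceq MI\quad\text{almost everywhere, for all } i,\qquad m>0,\quad M/m\le\kappa .$$
This is the uniform bound considered by Reid et al. (2012, §4.1).

The canonical link is $-\nabla\underline L$. Under it, every partial loss has Hessian $(-\mathsf H\underline L)^{-1}$. Write $w(p,u)$ for the second derivative of $-\underline L$ at $p$ in the direction $u\in T$. The *canonical condition number* $\kappa_{\rm can}(\lambda)$ is the infimum of those $k$ for which some positive definite form $S$ satisfies
$$S[u]\le w(p,u)\le kS[u]$$
along every segment of $\Delta^n$, in the sense of distributions. The form $S$ represents a linear preconditioner. If $\lambda$ is symmetric, averaging over permutations shows that $S$ may be taken proportional to $|u|^2$.

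## 3. Gradients of Composite Losses

Let $\ell$ satisfy the Hessian bounds above, with $\kappa=M/m$, and define $G(v)u=\sum_iu_i\nabla\ell_i(v)$. Properness gives
$$G(\psi(p))\,p=0\tag{1}$$
for interior $p$, and hence for all $p$ by continuity. Now average the Hessian of $p\cdot\ell$ along the segment from $\psi(p)$ to $\psi(q)$, approximating the segment if necessary. This gives a symmetric matrix $B$ with $mI\preceq B\preceq MI$ and
$$G(\psi(q))(p-q)=B\,(\psi(q)-\psi(p)).\tag{2}$$

In particular $\psi$ and $\lambda$ are Lipschitz. As $\lambda$ is a continuous supergradient of $\underline L$, the derivative of $\underline L$ in direction $u$ is $u\cdot\lambda$. For $p=q+tu$ and $z=G(\psi(q))u$, equation (2) gives
$$u\cdot(\lambda(q)-\lambda(p))=t\,z\cdot B^{-1}z+o(t).\tag{3}$$
Letting $t\to0$ proves our first proposition.

**Proposition 1** *At almost every point $q$ of any segment with direction $u$,*
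$$|G(\psi(q))u|^2/M\le w(q,u)\le|G(\psi(q))u|^2/m.$$

Next let $q=(1-t)a+tb$ and $z=G(\psi(q))(a-b)$. Applying (2) with $p=a$ and with $p=b$ gives
$$\psi(q)-\psi(a)=tB_a^{-1}z,\qquad\psi(b)-\psi(q)=(1-t)B_b^{-1}z.$$
Adding these shows that $\psi(b)-\psi(a)$ is the image of $z$ under a symmetric matrix with spectrum in $[1/M,1/m]$. Define the *speed* $\operatorname{sp}(a,b)=|\psi(a)-\psi(b)|/|a-b|$. We obtain the first claim below, and the second follows from it by (2).

**Proposition 2** *Let $u$ be a unit vector along a segment $[a,b]\subset\Delta^n$. For distinct $p,q\in[a,b]$,*
$$m\operatorname{sp}(a,b)\le|G(\psi(q))u|\le M\operatorname{sp}(a,b),\qquad\operatorname{sp}(p,q)\ge\operatorname{sp}(a,b)/\kappa .$$

## 4. Conditioning

We first show that $G$ is never degenerate. Suppose $G(v)u=0$ for some $v=\psi(p)$ and nonzero $u\in T$. By (1), the range of $G(v)$ then lies in a hyperplane of $T$. For $v'=\psi(p')$ near $v$,
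$$G(v')p=G(v')(p-p')=G(v)(p-p')+o(|v'-v|).$$
So the map $v'\mapsto G(v')p$ sends the part of $V$ within distance $\epsilon$ of $v$ into a slab of volume $o(\epsilon^{n-1})$. That part has volume of order $\epsilon^{n-1}$, since $V$ is convex. The map multiplies distances by at least $m$, so this is a contradiction. Compactness and Proposition 1 now give the following.

**Proposition 3** *If some link gives $\lambda$ a finite condition number, then $\kappa_{\rm can}(\lambda)<\infty$.*

We make this quantitative in two cases.

### 4.1. Implications for Binary Losses

Propositions 1 and 2 confine $w(\cdot,u)$ on $[a,b]$ to the interval $[m^2/M,\,M^2/m]\cdot\operatorname{sp}(a,b)^2$. When $n=2$ the whole simplex is a segment.

**Corollary 4** *If $\lambda\circ\psi^{-1}$ has condition number at most $\kappa$, the second derivative of $\underline L$ along any segment varies by a factor of at most $\kappa^3$. For $n=2$, $\kappa_{\rm can}(\lambda)\le\kappa^3$.*

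The first claim is useful for any $n$. For the spherical loss, $\underline L(p)=1-|p|$, and the second derivative along a line is proportional to $|p|^{-3}$. The segment from $e_1$ to the uniform distribution shows that every link has $\kappa\ge\sqrt n$.

### 4.2. Implications for Symmetric Links

With more classes we must compare different segments. Let $\psi$ be symmetric, and scale $V$ to have diameter 1.

First, $V$ is not thin. It contains $0$, the average of any orbit, and it contains some $v$ with $|v|\ge1/2$. For a unit vector $a\in T$ and a uniformly random $\pi$, the variable $X=a\cdot\pi v$ has mean zero and variance $|v|^2/(n-1)$. Taking expectations in $(\max X-X)(X+|v|)\ge0$ gives $\max X\ge|v|/(n-1)$. So $V$ lies between the balls of radii $1/(2n)$ and $1$ about $0$. Consequently the radial projection
$$\Theta:\partial V\to\partial\Delta^n,\qquad\Theta(v)=\frac1n\Big(\mathbb 1+\frac{v}{\max_i(-v_i)}\Big)$$
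is bi-Lipschitz with constants depending only on $n$.

Second, $\psi$ respects the order of the coordinates. By symmetry and injectivity, $\psi(p)_i=\psi(p)_j$ exactly when $p_i=p_j$. Hence $\psi_i-\psi_j$ has constant sign on the connected set $\{p_i>p_j\}$, and the sign is the same for all pairs. Replacing $\psi$ by $-\psi$ if necessary, we take it to be positive. Since $\Theta(v)_i=0$ exactly when $v_i$ is a smallest coordinate, the homeomorphism $\phi=\Theta\circ\psi$ of $\partial\Delta^n$ preserves supports.

A *chord* is a nontrivial intersection of $\Delta^n$ with a line. Let $\sigma_k$ be the infimum of $\operatorname{sp}(a,b)$ over chords $[a,b]$ supported on at most $k$ classes. As $\phi$ fixes the vertices, $\sigma_2\ge c$. By Proposition 2, any two distinct points jointly supported on $k$ classes have speed at least $\sigma_k/\kappa$.

Consider a chord $[a,b]$ with support $J$ of size $k\ge3$. It cannot be extended, so there are distinct $i,j\in J$ with $a_i=0$ and $b_j=0$. In particular $\phi(a)_j\le|\phi(a)-\phi(b)|$. Move the mass $\phi(a)_j$ of $\phi(a)$ to a third class of $J$, and write the resulting point as $\phi(q)$. Then $q$ is supported on $J\setminus\{i,j\}$, and
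$$|\phi(a)-\phi(q)|+|\phi(q)-\phi(b)|\le4|\phi(a)-\phi(b)|.$$
Each of the pairs $(a,q)$ and $(q,b)$ is supported on at most $k-1$ classes. Therefore
$$|a-b|\le\frac{\kappa}{\sigma_{k-1}}\big(|\psi(a)-\psi(q)|+|\psi(q)-\psi(b)|\big)\le\frac{C\kappa}{\sigma_{k-1}}|\psi(a)-\psi(b)|.$$
By induction, $\sigma_n\ge c\kappa^{-(n-2)}$.

Finally, $|\nabla\ell_i|\le M$ on $V$, because $\nabla\ell_i$ vanishes at $\psi(e_i)$. For unit $u$, Propositions 1 and 2 now give
$$c\,\frac{m^2}{M}\,\kappa^{-2(n-2)}\le w(p,u)\le n\,\frac{M^2}{m}.$$
Taking the ratio of these bounds proves the first half of our main result.

**Theorem 5** *If $\psi$ is symmetric and $\lambda\circ\psi^{-1}$ has condition number at most $\kappa$, then $\kappa_{\rm can}(\lambda)\le C\kappa^{2n-1}$.*

## 5. Designing Losses

We now construct losses showing that the bounds of §4 cannot be improved.

### 5.1. Weighted Square Losses

Take affinely independent points $a_1,\dots,a_n\in T$ and weights $k_i\in[1,\kappa]$, and set $\ell_i(v)=\frac12k_i|v-a_i|^2$. This is a proper composite loss with condition number at most $\kappa$. Its link $\psi(p)=\sum_ip_ik_ia_i/(k\cdot p)$ maps onto the convex hull of the $a_i$. By (3),
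$$w(p,u)=\Big|\sum_iu_ik_i(a_i-\psi(p))\Big|^2\Big/(k\cdot p).$$

For $n=2$ take $k=(1,\kappa)$, $|a_1-a_2|=1$ and $u=e_2-e_1$. Then $w(e_1,u)=\kappa^2$ and $w(e_2,u)=1/\kappa$.

For $n\ge3$ take $k_3=\kappa$ and all other weights 1. Let $a_1=-a_2$ be a unit vector, and let $a_3\perp a_1$ have length $\epsilon$. With $q=(e_1+e_2)/2$ and $u=e_3-q$,
$$w(q,u)=\kappa^2\epsilon^2,\qquad w(e_1,u)\ge(\kappa-1)^2.$$
In each case the two values concern the same direction, so their ratio is a lower bound on $\kappa_{\rm can}$. Let $\epsilon\to0$.

**Proposition 6** *For $\kappa>1$, the supremum of $\kappa_{\rm can}(\lambda)$ over composite losses with condition number at most $\kappa$ is $\kappa^3$ if $n=2$, and is infinite if $n\ge3$.*

For $n=2$, symmetry costs only a constant. Identify $V$ with $[0,1]$ and put $\ell_2(v)=\ell_1(1-v)$. Let $\ell_1'(0)=0$, with $\ell_1''=1$ on $(0,\frac12)$ and $\ell_1''=\kappa$ on $(\frac12,1)$. Here $w=(\ell_1'-\ell_2')^2/(p\cdot\ell'')$. This tends to $(1+\kappa)^2/4$ at $v=0$ and to $2/(1+\kappa)$ at $v=\frac12$, so $\kappa_{\rm can}\ge\kappa^3/8$.

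### 5.2. Slowing the Link Near a Face

The proof of Theorem 5 loses a factor $\kappa$ in speed with each class. To realise this loss, we need an operation that slows a link by a factor $\delta\asymp1/\kappa$ near a face. It must leave the curvature of order one in the directions that exchange mass between the rare classes, so that it can be repeated. It must also leave $V$ unchanged.

Let $x\in\mathbb R^k_+$ be coordinates for $k$ rare classes. Put $s=\sum_jx_j$ and $y=x-s\mathbb 1/k$, so that $|y|\le s$. A square loss charges $\Phi^0$ to the common classes and $\Phi^0-\chi^0_j$ to rare class $j$, where
$$\Phi^0=\tfrac12(\alpha s^2+|y|^2),\qquad\chi^0_j=\alpha s+y_j .$$
The next lemma deforms these functions. The parameter $t$ switches the deformation on.

**Lemma 7** *Fix $k\ge1$ and $\eta\in(0,1)$. For $\alpha\in[\frac12,2]$ and all small $\delta=e^{-L}$, there are functions $\Phi,\chi_1,\dots,\chi_k$ of $(x,t)\in\mathbb R_+^k\times[0,1]^2$ with Lipschitz gradients. Permuting $x$ fixes $\Phi$ and permutes the $\chi_j$. The following hold, with constants depending only on $k$ and $\eta$.*

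*(a) $(\Phi,\chi)=(\Phi^0,\chi^0)$ if $s\ge\eta$ or $t=0$.*

*(b) $\nabla_x\Phi=\mu\sum_jx_j\nabla_x\chi_j$ for a scalar $\mu(x,t)>0$. Also $\sum_jd_j\,(\nabla_x\chi_j\cdot d)>0$ for all $d\ne0$.*

*(c) If $t_1=1$ or $t_2=0$, the $x$-Hessians of $\Phi$ and $\Phi-\chi_j$ lie between $cI$ and $C\delta^{-1}I$.*

*(d) All first and second partial derivatives involving $t$ are $O(L^2)$.*

*(e) If $t=(1,1)$ and $s\le\eta\delta/24$ then, up to additive constants,*
$$\Phi=\tfrac\mu2(gs^2+\delta|y|^2),\qquad\chi_j=gs+\delta y_j,$$
*for constants $g\asymp1$ and $\mu\asymp1/\delta$.*

The rest of this subsection proves the lemma.

**Definitions.** Fix a smooth convex $\varphi$ with $\varphi(a)=a_+$ for $|a|\ge1$, and put
$$\tau(s)=-L+\varphi\big(L+\log(4s/\eta)\big),\qquad b(s)=\exp\big(-t_2(-\tau)_+^3/L^2\big),\qquad g=\alpha+1-b .$$
Thus $b$ is nondecreasing, equals $\delta^{t_2}$ for $s\le\eta\delta/12$, and equals 1 for $s\ge\eta/4$. Define $\chi_j$ and a radius $\rho(x)$ by
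$$\chi_j=\alpha s-\int_s^\infty(1-b)+b(s)y_j,\qquad\int_s^\rho\xi\,g(\xi)b(\xi)\,d\xi=\tfrac12b(s)^2|y|^2 .\tag{4}$$
Then $\rho^2\le s^2(1+2b(s))$, so $s\le\rho\le2s$.

Let $\zeta$ be smooth and nonincreasing, equal to 1 on $[0,\eta/2]$ and to 0 on $[\eta,\infty)$. Set $\Phi=h(\rho)$, where
$$h(\rho)=\tfrac\alpha2\rho^2-t_1\int_\rho^\infty E,\qquad E(\rho)=\nu\,\zeta(\rho)\min\Big\{1,\frac{\rho}{2\eta\delta}\Big\}\,e^{Kb(\rho)+\tau(\rho)/L}.$$
Here $K$ is an absolute constant chosen below. We then choose $\nu>0$, independently of $\delta$, so small that $E'\ge-\alpha/2$.

We call the region $s\le\eta\delta/24$ the *core*, the region $\eta\delta/24\le s\le\eta\delta$ the *collar*, and the region $\eta\delta\le s\le\eta/4$ the *neck*.

**Estimates for $b$.** A dot denotes $s\,\partial/\partial s$ with $\theta=y/s$ held fixed. Let $\omega(s)=\sup_{[s,2s]}(\dot b+|\ddot b|)$ and $X=-\log b$. Since $\tau\ge-L$, both $\dot X$ and $\ddot X$ are bounded, and $X\le(-\tau)_+$. Direct differentiation gives
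$$|\dot X|\le3L^{-2/3}X^{2/3},\qquad|\ddot X|\le6L^{-4/3}X^{1/3}+O(L^{-2/3}X^{2/3}),$$
and the last term is absent for $s\ge\eta\delta$. Each function $X^ae^{-X}$ with $a\ge0$ is bounded. So, with absolute constants,
$$\omega=O(b),\qquad\omega=O(L^{-2/3}),\qquad b\ge s\ \text{ for } s\le\eta/4,\tag{5}$$
and in the neck
$$\omega=\dot b(\rho)+O(L^{-4/3}),\qquad|\ddot b|+\omega^2/b=O(L^{-4/3}).\tag{6}$$

**Parts (a), (b) and (e).** When $b(s)=1$, (4) gives $\alpha\rho^2=\alpha s^2+|y|^2$, and (a) follows. Differentiating (4) gives
$$\rho\,g(\rho)b(\rho)\,d\rho=b\,\big(sg\,ds+b'|y|^2ds+b\,y\cdot dy\big)=b\sum_jx_j\,d\chi_j .$$
This proves the identity in (b), with $\mu=h'(\rho)b(s)/(\rho g(\rho)b(\rho))$. The quadratic form in (b) is $g\,ds^2+\dot b\,ds\,(\theta\cdot dy)+b|dy|^2$. It is positive definite because $\dot b^2=o(b)$ by (5).

In the core, $b$ and $g$ are constant, $\rho^2=s^2+b|y|^2/g$, and $h'(\rho)/\rho$ is constant. When $t_1=1$ the last constant is of order $1/\delta$. This gives (e).

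**Estimates for $\rho$.** Write $\rho=sR(s,\theta)$. Then
$$\int_1^RW\,d\xi=\tfrac12b|\theta|^2,\qquad W(s,\xi)=\xi\,g(s\xi)\,b(s\xi)/b(s),$$
with $W\ge\frac12$ and $0\le R-1\le b$. For $1\le\xi\le R$, (5) gives
$$W=g\xi+O(\omega),\qquad W_\xi=g+O(\omega/b),\qquad\dot W,\ \ddot W=O(\omega/b).$$
Implicit differentiation yields $R_\theta=b\theta/W$ and
$$W\dot R=\tfrac12\dot b|\theta|^2-\int_1^R\dot W,\qquad W\ddot R=\tfrac12\ddot b|\theta|^2-\int_1^R\ddot W-2\dot W\dot R-W_\xi\dot R^2 .$$
Hence $\dot R$, $\ddot R$ and $\dot R_\theta$ are $O(\omega)$. Moreover,
$$R_{\theta\theta}=\frac bW\Big(I-\frac{bW_\xi}{W^2}\theta\theta^{\top}\Big),\qquad\frac{bW_\xi|\theta|^2}{W^2}=1-R^{-2}+O(\omega),$$
where we used $b|\theta|^2=g(R^2-1)+O(\omega)$. As $R\le2$, we get $R_{\theta\theta}\succeq c_1bI$ for an absolute constant $c_1\in(0,1)$.

**Part (d).** We have $|\partial_{t_2}\log b|\le L$. The claim for $\chi_j$ follows directly. The same implicit differentiation gives $\partial_t\rho=O(Ls)$, $\partial_t^2\rho=O(L^2s)$ and $\partial_t\nabla_x\rho=O(L)$. Also $h'=O(1)$ and $h''=O(1/\rho)$, while $\partial_th$ and $\partial_th'$ are $O(L)$ and $\partial_t^2h=O(L^2)$. The chain rule gives the claim for $\Phi$.

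**Part (c).** If $t_2=0$ or $s>\eta/4$, then $\chi$ is affine and $\rho$ is a fixed Euclidean norm. The claim follows because $h''$ and $h'/\rho$ lie in $[\alpha/2,C/\delta]$. In the core with $t_1=1$, it follows from the formulae above and $b\ge\delta$.

It remains to treat the collar and neck with $t_1=1$. There $h'\asymp1$ and $h''\ge\alpha$. For a direction $dx$, put $\sigma=ds$ and $\upsilon=dy-\theta\,ds$. Every function $sf(s,\theta)$ satisfies
$$s\,\mathsf H(sf)[dx]=(\dot f+\ddot f)\sigma^2+2\sigma\,\dot f_\theta\cdot\upsilon+f_{\theta\theta}[\upsilon].$$
All the Hessians in question are therefore $O(1/s)=O(1/\delta)$. For the lower bound we have, with an absolute constant $C_1$,
$$\begin{aligned}
s\,\mathsf H\rho[dx]&\ge c_1b|\upsilon|^2-C_1\omega(\sigma^2+|\sigma||\upsilon|),\\
s\,\mathsf H\chi_j[dx]&=\big(\dot b(\theta_j-1)+\ddot b\,\theta_j\big)\sigma^2+2\dot b\,\sigma\upsilon_j\le|\ddot b|\sigma^2+2\omega|\sigma||\upsilon|,\\
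(d\rho)^2&=\big((R+\dot R)\sigma+R_\theta\cdot\upsilon\big)^2\ge\tfrac14\sigma^2-4b^2|\upsilon|^2 .
\end{aligned}\tag{7}$$

Choose $K=16C_1$. Put $\Gamma=K\dot b(\rho)+1/L$ in the neck and $\Gamma=c_1/4$ in the collar. For large $L$, both regions have $\Gamma\le c_1/4$ and $\rho E'\ge\Gamma E$. Hence $sh''\ge\Gamma h'/2$.

Now $\mathsf H\Phi[dx]=h''(d\rho)^2+h'\mathsf H\rho[dx]$. Apply the last line of (7) to half of the first term, and bound the cross terms by $\frac{c_1}4h'b|\upsilon|^2+C\sigma^2\omega^2/b$. Then both $s\,\mathsf H\Phi[dx]$ and $s\,\mathsf H(\Phi-\chi_j)[dx]$ are at least
$$\tfrac12sh''(d\rho)^2+\tfrac{c_1}2h'b|\upsilon|^2+\Big[h'\Big(\frac\Gamma{16}-C_1\omega\Big)-C\frac{\omega^2}b-|\ddot b|\Big]\sigma^2 .$$
In the neck the bracket is at least $h'/(16L)-O(L^{-4/3})$, by (6). In the collar it is at least $h'c_1/64-O(L^{-2/3})$, by (5). Both are positive for large $L$.

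Since $b\ge s$, dividing by $s$ leaves at least $c((d\rho)^2+|\upsilon|^2)$. By (7) this is at least a constant times $|dx|^2$. This completes the proof of Lemma 7.

### 5.3. Losses Attaining the Exponent

Let $n\ge3$. We apply the lemma $n-1$ times to create a direction in which $w$ is very small. We then create one in which it is very large.

**The starting loss.** Let $F(p)=\sum_if(p_i)$, where $f'(a)=\min\{a,\frac12(a+\frac1{n-1})\}$ for $a\in\mathbb R$. Take the canonical loss
$$\ell_i(v)=\max_{\sum_jp_j=1}\{p\cdot v-F(p)\}-v_i,\qquad\psi(p)=\Pi\big(f'(p_i)\big)_i .$$
Its Hessians lie between $I$ and $2I$. The function $(f')^{-1}$ is convex and increasing, so
$$a(v)=\max\Big\{a:\sum_i(f')^{-1}(v_i+a)\le1\Big\}$$
is concave. Hence $V=\{v\in T:v_i+a(v)\ge0\text{ for all }i\}$ is convex. This set stays fixed from now on.

**The induction hypothesis.** At stage $r\in\{1,\dots,n-1\}$ we have a symmetric composite loss on $V$, with Hessians between $cI$ and $C\delta^{-1}I$. We also have a point $p^r$ with
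$$p^r_1>\dots>p^r_r>0=p^r_{r+1}=\dots=p^r_n,$$
and a neighbourhood of it in $\Delta^n$. Both are independent of $\delta$.

On that neighbourhood we use the coordinates $x=(p_{r+1},\dots,p_n)$ and $z=(p_1,\dots,p_{r-1})+s\beta$, for a vector $\beta=O(\delta)$. There $\psi$ is affine and $\lambda_i(p)=\frac12H[p-e_i]+\text{const}$, where
$$\begin{gathered}
H=P[dz]+\gamma(\alpha\,ds^2+|dy|^2),\qquad|d\psi|^2\asymp\delta P[dz]+\gamma|dx|^2,\\
P\succeq c\gamma\delta^{-1}I,\qquad\gamma\asymp\delta^{2(r-1)},\qquad\alpha\in[\tfrac12,2].
\end{gathered}\tag{8}$$
The starting loss satisfies this with $r=1$, $p^1=e_1$, $\gamma=1$, $\alpha=\frac12+\frac1{n-1}$ and no $z$.

**The modification.** Since $\psi$ is affine, $(z,x)$ also serve as affine coordinates on a piece of $V$. In them, up to additive constants,
$$\ell_i=\tfrac12P[z-z(e_i)]+\gamma\big(\Phi^0(x)-1_{i>r}\,\chi_i^0(x)\big).$$
Choose $\eta$, independent of $\delta$, so small that $U=\{|z-z(p^r)|\le\eta,\ s\le\eta\}$ lies well inside the neighbourhood and $p_1>\dots>p_r>s$ on $U$.

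Fix a smooth map $t(z)$ into $[0,1]^2$ that vanishes for $|z-z(p^r)|\ge\eta$, equals $(1,1)$ near $z(p^r)$, and has $t_1=1$ wherever $t_2\ne0$. If $r=1$, take $t=(1,1)$. On $U$, replace $(\Phi^0,\chi^0)$ by the functions $(\Phi,\chi)(x,t(z))$ of Lemma 7. By (a), they join up with the old loss.

By (d), the dependence on $z$ adds $\gamma\,O(L^2)(|dz|^2+|dz||dx|)$ to each Hessian. This is absorbed by the other terms, since $P\succeq c\gamma\delta^{-1}I$ and $L^4\delta\to0$. By (c), the new Hessians lie between $c(P[dz]+\gamma|dx|^2)$ and $C(P[dz]+\gamma\delta^{-1}|dx|^2)$. By (8), they lie between $cI$ and $C\delta^{-1}I$ in the metric of $V$.

**The result is a proper composite loss.** Let $\tilde\psi(p)$ be the unique minimiser of the new $p\cdot\ell$ over $V$. It is continuous in $p$. If it lies outside $U$, it is a local minimiser of the old risk and so equals $\psi(p)$.

Suppose it lies in $U$, with coordinates $(z,x)$. The direction $d=(p_j-\mu x_j)_{j>r}$ is feasible at $x$. By (b), the derivative of the risk along $d$ is $-\gamma\sum_jd_j(\nabla_x\chi_j\cdot d)$, which is negative unless $d=0$. Hence
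$$p_j=\mu x_j\qquad(j>r),\tag{9}$$
and the minimiser is a stationary point.

If $p$ and $q$ share such a minimiser, (9) shows that $p-q$ is supported on the first $r$ classes. These classes all received the same modification, so stationarity gives $H(p-q)=0$. Thus $\tilde\psi$ is injective.

If $p_i=0$ for some $i\le r$, then $\psi(p)\notin U$ and $\psi(p)$ remains the minimiser. If $p_j=0$ for some $j>r$, then either $\tilde\psi(p)=\psi(p)$ or $x_j=0$ by (9). So $\tilde\psi$ maps boundary into boundary. By (T) it is a link onto $V$, and $\ell\circ\tilde\psi$ is proper by construction.

The distinct images of $U$ under permutations are disjoint. Making the corresponding modification in each of them, one at a time, restores symmetry.

**Passing to the next stage.** By (e), for $p$ near $p^r$ the new minimiser has coordinates $(z(p),x(p)/\mu)$. As $\mu\delta\asymp1$, this holds on a neighbourhood independent of $\delta$. The new link is affine there, and the new proper loss is $\frac12\tilde H[p-e_i]+\text{const}$, with
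$$\tilde H=\underbrace{P[dz]+\frac{\gamma g}{\mu}\,ds^2}_{Q}+\tilde\gamma\,|dy|^2,\qquad\tilde\gamma=\frac{\gamma\delta}\mu\asymp\delta^{2r}.\tag{10}$$
Here $Q$ is a form in $\bar p=(p_1,\dots,p_r)$, since $ds=-\mathbb 1\cdot d\bar p$. By (8), $Q\succeq c\tilde\gamma\delta^{-1}I$ and $|d\tilde\psi|^2\asymp\delta Q+\tilde\gamma|dy|^2$.

Suppose $k=n-r\ge2$. Choose $p^{r+1}$ in this neighbourhood, and define $\tilde s,\tilde y$ from $\tilde x=(p_{r+2},\dots,p_n)$. Then
$$|dy|^2=|d\tilde y|^2+\tfrac k{k-1}\big(d\tilde s-\tfrac{k-1}k\,ds\big)^2.$$
Put
$$\tilde P=Q+\tilde\gamma\tfrac{k-1}k\,ds^2,\qquad\tilde\beta=\tilde\gamma\tilde P^{-1}\mathbb 1=O(\delta),\qquad\tilde z=\bar p+\tilde s\tilde\beta .$$
Completing the square gives
$$\tilde H=\tilde P[d\tilde z]+\tilde\gamma\big(\tilde\alpha\,d\tilde s^2+|d\tilde y|^2\big),\qquad\tilde\alpha=\tfrac k{k-1}-\mathbb 1\cdot\tilde\beta\in[\tfrac12,2].$$
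Finally, $\delta Q$ dominates a constant multiple of $\tilde\gamma\,ds^2$, and $\tilde P[\tilde\beta]=O(\tilde\gamma\delta)$. Hence $|d\tilde\psi|^2\asymp\delta\tilde P[d\tilde z]+\tilde\gamma|d\tilde x|^2$. This is (8) for $r+1$.

At the last stage, $r=n-1$, take the direction $u$ with $dz=0$ and $ds=1$ in (10). Then $|u|\ge1$, and near $p^{n-1}$
$$w(p,u)=\gamma g/\mu\asymp\delta^{2n-3}.\tag{11}$$

**A direction of large curvature.** Let $o_j$ be the uniform distribution on the classes other than $j$. For the starting link,
$$\psi(p)_j=f'(p_j)-\frac1n\sum_if'(p_i)\ge-\frac1n,$$
with equality only at $p=o_j$. For a small fixed $\epsilon$, the cap $\{v\in V:v_j\le\epsilon-1/n\}$ is therefore a small neighbourhood of $\psi(o_j)$. It avoids the other caps and the images of the other facets. It also avoids all earlier modifications, which lie near the images of the vertices.

For each $j$, add $\frac1{2\delta}(\epsilon-\frac1n-v_j)_+^2$ to $\ell_j$. This preserves symmetry and the order of the Hessian bounds. On cap $j$, write $q=\psi^{-1}(v)$ and $A=1+\delta^{-1}(\epsilon-\frac1n-v_j)$. The gradients are $\nabla\ell_j=\Pi(q-Ae_j)$ and $\nabla\ell_i=\Pi(q-e_i)$ for $i\ne j$. So $v$ is stationary for the distribution
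$$p_j=\frac{nq_j}{1+(n-1)A},\qquad p_i=q_i+\frac{q_j-p_j}{n-1}\quad(i\ne j).$$
Together with the previous inverse link outside the caps, this defines a continuous map $V\to\Delta^n$ taking boundary into boundary. It is injective by strong convexity and onto by (T). We again have a proper composite loss.

Take $u=e_j-o_j$. At $\psi(o_j)$ we have $|Gu|=|\nabla\ell_j|\asymp1/\delta$. When $p_j\le\delta$, the Hessian of $p\cdot\ell$ on the cap is at most $3I$. So (3) gives
$$w(p,u)\ge c\,\delta^{-2}\tag{12}$$
on an initial part of the segment $[o_j,e_j]$.

The loss has condition number at most $C/\delta$. It is symmetric, so (11) and (12) give $\kappa_{\rm can}\ge c\,\delta^{-(2n-1)}$. For large $\kappa$ take $\delta=C/\kappa$. For bounded $\kappa$ the square loss suffices, and $n=2$ was treated in §5.1. This proves the second half of the main result.

**Theorem 8** *For every $n\ge2$ and $\kappa\ge1$ there are a symmetric proper loss $\lambda$ and a symmetric link $\psi$ such that $\lambda\circ\psi^{-1}$ has condition number at most $\kappa$, while $\kappa_{\rm can}(\lambda)\ge c\,\kappa^{2n-1}$.*

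## 6. Conclusion

A change of link cannot make an infinite canonical condition number finite, but it can greatly reduce a finite one. The best possible reduction is to the cube root for two classes, and to the order of the $(2n-1)$th root for symmetric links on $n$ classes. For unrestricted links on three or more classes there is no limit. We have not determined how the constants depend on $n$, or whether a symmetric proper loss can gain more from an asymmetric link than Theorem 5 allows.
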